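# A Trichotomy for the Size of Convex Hull Descriptions: When Discretization Is Optimal up to a Constant in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a semidefinite program must be to describe, within error $\epsilon$, the convex hull of a set $F\subseteq[-1,1]^n$ defined by at most $n$ inequalities $g(\ell(x))\le\ell'(x)$. Here $\ell,\ell'$ are affine, and $g$ comes from a prescribed family of univariate $C^3$ functions. Auxiliary variables are unrestricted. For $n$ above and $\epsilon$ below absolute thresholds, the worst-case size is polynomial in $n$ and $1/\epsilon$ if all the functions are convex, $2^{\Theta(n)}$ if all are concave and not all are affine, and $(1/\epsilon)^{\Theta(n)}$ otherwise.

The last lower bound is the main result. Its exponent is linear in the dimension of the space containing the hull, and one sparse system serves for all small $\epsilon$. Up to a constant factor in the exponent, it matches the grid construction that works for arbitrary sets. It applies to quadratic constraints. Thus, when the whole hull is sought, successive convex relaxation methods need $(1/\epsilon)^{\Omega(n)}$ directions in the worst case, however the directions are chosen.

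**Keywords:** non-convex quadratic optimization, convex relaxation, discretization, semidefinite programming, extended formulations, lower bounds

**AMS Subject Classification:** 52A27, 90C22, 90C26, 90C60

## 1 Introduction

Convexification replaces a non-convex feasible region $F\subseteq\mathbb R^n$ by a linear programming (LP) or semidefinite programming (SDP) description of its convex hull. The successive convex relaxation methods of Kojima and Tunçel [12] do this, in the limit, for compact sets defined by quadratic inequalities. Their finite versions [13] use a fine net of directions on the unit sphere. Kojima and Takeda [11] bounded the number of major iterations of the semi-infinite methods by a polynomial in $1/\epsilon$. Tunçel and Xu [20] carried that analysis over to the discretized methods.

These analyses leave the main cost open. A net of mesh $\delta$ has $(1/\delta)^{\Theta(n)}$ elements, and each contributes constraints to the relaxation. With $(3/\epsilon)^n$ inequalities one can approximate the hull of *any* subset of a cube, using no structure at all. Does a short list of smooth constraints permit a much smaller description, perhaps with new variables and large semidefinite blocks? For the second-order cone, Ben-Tal and Nemirovski [1] reduced the dependence on accuracy to $\ln(1/\epsilon)$.

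Two lines of work give lower bounds. In fixed dimension, Scheiderer [18] found convex semialgebraic sets with no exact SDP description, among them moment bodies. The separable states [5] and the completely positive matrices [2] are further examples. These three families cannot show that nets are needed. After normalization, each consists of hulls of sets of dimension $O(\sqrt n)$ in $\mathbb R^n$, so size $(1/\epsilon)^{O(\sqrt n)}$ suffices as $\epsilon\to0$. For quartic moment bodies the exponent is even $O(n^{1/4})$.

In growing dimension, Briët, Dadush and Pokutta [3] obtained exponential bounds for some 0-1 polytopes by counting. Lee, Raghavendra and Steurer [15] showed how to transfer degree lower bounds for sums of squares to arbitrary SDP descriptions; see [6] for an application to separable states. Exponential bounds for combinatorial problems were obtained recently in [17, 14, 21]. For a 0-1 set, however, size $2^n$ suffices at every accuracy.

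We answer the question for every family of smooth univariate nonlinearities. We use the following notation.

| | |
|---|---|
| $\mathcal S^N_+$ | the cone of $N\times N$ symmetric positive semidefinite matrices |
| $A\bullet B$, $\Vert A\Vert_F$ | the trace inner product and the Frobenius norm |
| $C_0$ | the cube $[-1,1]^n$ |
| $\mathrm{c.hull}(F)$ | the convex hull of $F$ |
| $z^S$ | the monomial $\prod_{e\in S}z_e$ |

Let $\mathcal G$ be a nonempty family of $C^3$ functions on $[-1,1]$. A *$\mathcal G$-system in $\mathbb R^n$* consists of at most $n$ inequalities
$$g_i(\ell_i(x))\le \ell_i'(x),$$
where $g_i\in\mathcal G$, the functions $\ell_i,\ell_i'$ are affine, and $\ell_i(C_0)\subseteq[-1,1]$. Its solution set in $C_0$ is denoted by $F$ and assumed nonempty. Taking $\ell_i$ constant gives a linear inequality. The family $\{\tau^2,-\tau^2\}$ gives quadratic inequalities.

A convex set $C$ is an *$\epsilon$-relaxation* of $F$ if
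$$F\subseteq C\subseteq \mathrm{c.hull}(F)+\{y:\|y\|_1\le\epsilon n\}.$$
Only the average coordinate error is restricted. Our lower bounds therefore also apply to error $\epsilon$ in the maximum norm and to error $\epsilon\sqrt n$ in the Euclidean norm. Our upper bounds hold in the maximum norm.

A *description of type $(s,b,k)$* of $C$ is a representation
$$C=\mathrm{c.hull}\left\{x:\ \exists\, y\in\mathbb R^p,\ \zeta\in\{0,1\}^b,\ \ \mathcal L(x,y,\zeta)\in\{0\}\times\mathcal S^{s_0}_+\times\mathcal K_1\times\cdots\times\mathcal K_{s_1}\right\}.$$
Here $\mathcal L$ is affine, the $\mathcal K_i$ are arbitrary closed convex cones of dimension at most $k$, and $s=s_0+s_1$ is the *size*. Equations and continuous variables are not counted, and all real coefficients are allowed. An *SDP description* has $b=s_1=k=0$. It is an *LP description* if its matrix is diagonal.

We prove that there are absolute constants $c',\epsilon_0>0$ and $n_0$ such that, for $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, the least SDP size of an $\epsilon$-relaxation has the following worst case over $\mathcal G$-systems.

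| The family $\mathcal G$ | Worst-case size |
|---|---|
| all members convex | $O(n^{3/2}\epsilon^{-1/2})$ |
| all members concave, not all affine | between $2^{c'n}$ and $6^n$ |
| *mixed*: neither all convex nor all concave | between $(1/\epsilon)^{c'n}$ and $(3/\epsilon)^n$ |

All the upper bounds come from LP descriptions. In the mixed case, the hard system does not depend on $\epsilon$, and each of its constraints involves at most four variables. For this system we also bound what binary variables and other cones can save.

The mixed case is the new part of the classification. Polyhedrality in the concave case goes back to Hillestad and Jacobsen [10], and the lower bound there is of the kind established in [14, 21]. Our Proposition 2.1 belongs to the family of transfer results in [15, 17, 14, 21], and we claim no priority for its mechanism. We prove it in full because we need its dependence on a parameter that tends to zero. We apply it to signs encoded by thin slabs of a fixed sphere. Each sign then costs a constant number of coordinates, whatever the accuracy, and contributes a power of $1/\epsilon$ to the bound. Simulating squares by curved constraints at a small scale is an idea used by Miltzow and Schmiermann [16] for decision problems.

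Section 2 develops the general part of the argument. Section 3 collects the known results that we need. Section 4 treats mixed families and draws the consequences for successive convex relaxation. Section 5 treats the other two cases.

## 2 The frame of the lower bound arguments

We begin with a version of the factorization theorem of Gouveia, Parrilo and Thomas [7].

**Lemma 2.1** *Let $C\ne\emptyset$ have a description of type $(s,b,k)$. Let $(f_a)$ be any family of affine functions with $0\le f_a\le1$ on $C$, and let $0<\delta\le1$. Then, for some*
$$N\le 2^b\left(6(s+1)/\delta\right)^{k+1},$$
*there are $A(a),B(x)\in\mathcal S^N_+$ such that $f_a(x)+\delta=A(a)\bullet B(x)$ for all $a$ and all $x\in C$.*

**Proof.** First let $b=0$. Replace the cone in the description by its smallest face containing all feasible values of $\mathcal L$. This face is a product of faces of the factors, and its relative interior contains a feasible value. A face of a semidefinite cone is isomorphic to a semidefinite cone of no larger order. Choose a feasible lift of each $x\in C$. Conic duality now gives
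$$f_a(x)=\alpha(a)+A_0(a)\bullet B_0(x)+\sum_{i=1}^{s_1}M_i(a,x).$$
Here $\alpha\ge0$, the matrices $A_0,B_0$ are positive semidefinite of order at most $s_0$, and each $M_i$ is a nonnegative kernel of rank at most $k$. In particular, $M_i\le1$. If $s_1=0$, add $\delta$ to $\alpha$, and the case $b=0$ is proved.

Otherwise put $\rho:=\delta/(2s_1)$ and fix $i$. The columns $M_i(\cdot,x)$ lie in the unit ball of their span, a space of dimension at most $k$ with the supremum norm. By the volume bound, the set of columns contains a $\rho$-net of at most $(3/\rho)^k$ elements. The unit ball contains a $\frac12$-net $\{u_l\}$ of at most $5^k$ elements. Comparing support functions shows that the convex hull of $\{u_l\}$ contains the ball of radius $\frac12$. Hence
$$M_i(\cdot,x)+2\rho=M_i(\cdot,x')+2\rho\sum_l\lambda_l(1+u_l),$$
where $M_i(\cdot,x')$ belongs to the first net and the $\lambda_l$ are convex weights. Since $1+u_l\ge0$, the kernel $M_i+2\rho$ has a nonnegative diagonal factorization of order at most $2(6s_1/\delta)^k$. Adding the factorizations gives order at most
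$$s_0+1+2s_1(6s_1/\delta)^k\le(6(s+1)/\delta)^{k+1}.$$

For general $b$, apply this to each feasible value of $\zeta$. Let $A(a)$ be block diagonal with the resulting blocks $A_\zeta(a)$. If $x=\sum_\zeta\lambda_\zeta x_\zeta$ is a convex combination of points from the corresponding pieces, let $B(x)$ have blocks $\lambda_\zeta B_\zeta(x_\zeta)$. □

The next lemma stores two nearby semidefinite matrices in a single matrix of twice the order.

**Lemma 2.2** *Let $t>0$ and $B_+,B_-\in\mathcal S^N_+$. There is $\Gamma\in\mathcal S^{2N}_+$, depending continuously on $(B_+,B_-)$, such that*
$$B_z=J_z^T\Gamma J_z\quad(z=\pm1),\qquad J_z:=\begin{pmatrix}I\\ z\sqrt t\,I\end{pmatrix},$$
*and*
$$\|\Gamma\|_F\le\tfrac12\|B_++B_-\|_F+\tfrac1{4t}\|B_+-B_-\|_F. \tag{1}$$

**Proof.** Define
$$U_\pm:=B_\pm^{1/2},\qquad U:=\frac{U_++U_-}2,\qquad V:=\frac{U_+-U_-}{2\sqrt t},\qquad \Gamma:=\begin{pmatrix}U\\V\end{pmatrix}\begin{pmatrix}U\\V\end{pmatrix}^T.$$
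Then $J_z^T\Gamma J_z=(U+z\sqrt t\,V)^2=B_z$ and $\|\Gamma\|_F=\|U^2+V^2\|_F$. The identity $U^2+tV^2=\frac12(B_++B_-)$ bounds $\|U^2\|_F$ by the first term of (1).

For the second term we use a standard square root estimate. If $v$ is a unit eigenvector of $U_+-U_-$ with eigenvalue $\lambda$, then
$$|v^T(B_+-B_-)v|=|\lambda|\,v^T(U_++U_-)v\ge\lambda^2.$$
Squaring and summing over an orthonormal eigenbasis gives $\|(U_+-U_-)^2\|_F\le\|B_+-B_-\|_F$. This is the required bound on $\|V^2\|_F$. □

**Definition 2.1** Let $\mathcal A$ and $\Omega$ be compact metric spaces with Borel probability measures. For $a\in\mathcal A$ and $z=\pm1$, let $\mu_{a,z}$ be a probability measure on $\Omega$ that depends measurably on $a$. Put $(T_zf)(a):=\int f\,d\mu_{a,z}$. The family has the *$t$-hiding property* if, as operators from $L^2(\Omega)$ to $L^2(\mathcal A)$,
$$\|T_+\|\le1,\qquad\|T_-\|\le1,\qquad\|T_+-T_-\|\le4t.$$

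**Proposition 2.1** *Suppose $(\mu_{a,z})$ has the $t$-hiding property, where $0<t\le1$. Let $M:\mathcal A^d\times\Omega^d\to(0,2]$ be continuous in its second argument, and suppose that $M(a,\xi)=A(a)\bullet B(\xi)$ with factors in $\mathcal S^N_+$. Define*
$$h_a(z):=\int M(a,\xi)\,d\mu_{a_1,z_1}(\xi_1)\cdots d\mu_{a_d,z_d}(\xi_d),\qquad z\in\{\pm1\}^d.$$
*Let $E$ be a linear functional on the functions on $\{\pm1\}^d$. Assume that $|E(z^S)|\le1$ for all $S$, and that $E(q^2)\ge0$ whenever $\deg q\le r$. Then some $a\in\mathcal A^d$ satisfies*
$$E(h_a)\ge-2N\,4^d\,t^{r/2}.$$

**Proof.** We first rescale the factors, in the spirit of [3]. We may assume that $N$ is minimal. Then the ranges of the $A(a)$ span $\mathbb R^N$, and so do those of the $B(\xi)$; otherwise both factors could be compressed to a proper subspace. Some finite sum of the $B(\xi)$ is thus positive definite, so the $A(a)$ form a bounded set.

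Let $A^*$ maximize the determinant over the closed convex hull of this set. It is positive definite. After a congruence on the $A(a)$ and the inverse congruence on the $B(\xi)$, we have $A^*=I$. First-order optimality gives $\operatorname{tr}A(a)\le N$ for every $a$.

Any $B\succeq0$ with $A(a)\bullet B\le2$ for all $a$ satisfies $\operatorname{tr}B=A^*\bullet B\le2$. Hence the set
$$\{(\xi,B):\ B\succeq0,\ A(a)\bullet B=M(a,\xi)\text{ for all }a\}$$
is compact. Redefine $B(\xi)$ as the lexicographically least element of its fiber over $\xi$. Then $B$ is Borel and $\|B(\xi)\|_F\le2$. Measurability of $A$ will not be needed.

We now construct bounded Borel maps
$$\Gamma_i:\mathcal A^i\times\Omega^{d-i}\to\mathcal S_+^{2^iN},\qquad i=0,\ldots,d.$$
Put $\Gamma_0:=B$. Given $\Gamma_{i-1}$, apply $T_+$ and $T_-$ entrywise in the variable $\xi_i$. Then apply Lemma 2.2 pointwise to the two results, and call the outcome $\Gamma_i$.

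By (1) and the hiding property, the $L^2$ norm of $\|\Gamma_i\|_F$ is at most twice that of $\|\Gamma_{i-1}\|_F$. So we can fix $a$ such that $\Gamma:=\Gamma_d(a)$ satisfies $\|\Gamma\|_F\le2^{d+1}$.

The matrices $J_z$ do not depend on $\xi$, so multiplication by them commutes with the later integrations. Induction gives
$$\int B\,d\mu_{a_1,z_1}\cdots d\mu_{a_d,z_d}=(J_{z_d}\cdots J_{z_1})^T\,\Gamma\,(J_{z_d}\cdots J_{z_1}).$$
The product $J_{z_d}\cdots J_{z_1}$ is a column of blocks $t^{|S|/2}z^SI$, indexed by $S\subseteq\{1,\ldots,d\}$. Partition $\Gamma$ accordingly and put $H_{S,S'}:=A(a)\bullet\Gamma_{S,S'}$. Then $H$ is positive semidefinite, and
$$h_a(z)=\sum_{S,S'}t^{(|S|+|S'|)/2}H_{S,S'}\,z^Sz^{S'}. \tag{2}$$
By the Cauchy–Schwarz inequality,
$$\sum_{S,S'}|H_{S,S'}|\le\|A(a)\|_F\,2^d\,\|\Gamma\|_F\le2N4^d.$$
The terms of (2) with $|S|,|S'|\le r$ form a sum of squares of polynomials of degree at most $r$, on which $E$ is nonnegative. Every other term carries a power of $t$ that is at most $t^{r/2}$. The claim follows. □

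## 3 Some tools from earlier work

We first recall the degree lower bound for parity equations.

**Theorem 3.1** (Grigoriev [8], Schoenebeck [19]) *There is an absolute constant $\gamma\in(0,\frac12)$ with the following property. For every sufficiently large $d$, there are four-element sets $S_1,\ldots,S_m\subseteq\{1,\ldots,d\}$ with $d\le m\le d/\gamma$, signs $\beta_1,\ldots,\beta_m$, and a linear functional $E$ on the functions on $\{\pm1\}^d$ such that*

*(i) $\frac1m\sum_j\beta_jz^{S_j}\le1-2\gamma$ for every $z\in\{\pm1\}^d$;*

*(ii) $E(1)=1$, $E(z^{S_j})=\beta_j$ for all $j$, and $|E(z^S)|\le1$ for all $S$;*

*(iii) $E(q^2)\ge0$ whenever $\deg q\le\gamma d$.*

The theorem is usually quoted for random systems of three-element sets, with $E$ extended by zero to monomials of high degree. To obtain the form above, insert one new variable into every equation, let $E$ set it to $1$, and decrease $\gamma$. Property (i) persists, since reversing the new variable has the same effect as reversing all the others.

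Next we record two hiding families.

**Lemma 3.1** *In each case below, give $\mathcal A$ and $\Omega$ their uniform measures.*

*(a) Let $\mathcal A=\Omega$ be the unit sphere of $\mathbb R^4$, and let $0<t\le\frac12$. The uniform measures on $\{\xi\in\Omega:a^T\xi=tz\}$ have the $t$-hiding property.*

*(b) Let $\Omega=\{\pm1\}^p$, and let $\mathcal A$ consist of the $2p$ signed coordinate vectors. The uniform measures on $\{\xi\in\Omega:a^T\xi=z\}$ have the $t$-hiding property with $t=1/(2\sqrt p)$.*

**Proof.** In both cases, if $a$ is uniform and $\xi$ is drawn from $\mu_{a,z}$, then $\xi$ is uniform. Jensen's inequality gives $\|T_z\|\le1$.

For (a), we use the Funk–Hecke formula (see [9]). Averaging over $a^T\xi=\cos\theta$ multiplies spherical harmonics of degree $j$ on this sphere by
$$\frac{\sin((j+1)\theta)}{(j+1)\sin\theta}.$$
Write $t=\sin\psi$ and take $\theta=\pi/2\mp\psi$. The multiplier of $T_+-T_-$ vanishes for even $j$. For odd $j$, its absolute value is
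$$\frac{2|\sin((j+1)\psi)|}{(j+1)\cos\psi}\le2\tan\psi\le4t.$$

For (b), $(T_+-T_-)f(a)$ is twice the mean of $f(\xi)\,a^T\xi$. Bessel's inequality gives $\|T_+-T_-\|\le2/\sqrt p$. □

Finally, we need a planar form of Dudley's theorem.

**Lemma 3.2** (see [4]) *For every nonempty compact convex $Z\subseteq\mathbb R^2$ and $0<\rho\le1$, there is a polygon $P$ defined by $O(\rho^{-1/2})$ inequalities such that $Z\subseteq P\subseteq Z+\rho(Z-Z)$.*

The implied constant is absolute. If $Z$ is a point or a segment, take $P=Z$. Otherwise, John's theorem places an affine image of $Z$ between concentric disks of radii $1$ and $2$, and Dudley's bound for Hausdorff distance $\rho$ applies.

## 4 Size analysis for mixed families

Throughout this section $\mathcal G$ is mixed. The constants $K,K_0,K_1,\ldots$ are absolute.

There are $g_1,g_2\in\mathcal G$ and points $\tau_1,\tau_2\in(-1,1)$ with $g_1''(\tau_1)>0>g_2''(\tau_2)$. For small $\rho>0$, put
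$$\varphi_i(\tau):=\frac{g_i(\tau_i+\rho\tau)-g_i(\tau_i)-\rho g_i'(\tau_i)\tau}{\rho^2g_i''(\tau_i)/2}.$$
An absolute constant $\eta\in(0,\frac12]$ will be fixed in Proposition 4.1. By Taylor's theorem, we can choose $\rho$ so that
$$|\varphi_i(\tau)-\tau^2|\le\eta|\tau|^3\qquad(|\tau|\le1,\ i=1,2). \tag{3}$$
Because of the signs of the denominators, both $\varphi_1(\ell)\le\ell'$ and $\ell'\le\varphi_2(\ell)$ are admissible constraints.

For $y\in\mathbb R^p$, define
$$\Phi(y):=\left(\left(\frac{y_i+y_l}4\right)^2\right)_{1\le i\le l\le p}.$$
The entries of $\Phi(y)$ span the quadratic forms in $y$, and those of $\Phi(\Phi(y))$ span the quartic forms. For $y\in[-1,1]^p$, let $\mathrm{Sq}(y,u,w)$ denote the system
$$\varphi_1\left(\frac{y_i+y_l}4\right)-w\le u_{il}\le\varphi_2\left(\frac{y_i+y_l}4\right)+w\qquad(i\le l).$$
By (3), this system implies
$$\|u-\Phi(y)\|_\infty\le\eta\|y\|_\infty^3+w. \tag{4}$$
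It is satisfied whenever $u=\Phi(y)$ and $w\ge\|y\|_\infty^3$.

Given a large $n$, let $d:=\lfloor\gamma n/20000\rfloor$ and take the data of Theorem 3.1. Introduce vectors $y_1,\ldots,y_d\in\mathbb R^4$, and write $y^j:=(y_e)_{e\in S_j}\in\mathbb R^{16}$. For each $j$, introduce $u^j\in\mathbb R^{136}$, $v^j\in\mathbb R^{9316}$ and scalars $w_j,w_j'$, subject to
$$\mathrm{Sq}(y^j,u^j,w_j),\qquad\mathrm{Sq}(u^j,v^j,w_j'),\qquad0\le w_j,\qquad\varphi_1(w_j)\le w_j'. \tag{5}$$
The numbers of variables and constraints are both at most $20000m\le n$. Add unconstrained coordinates to reach dimension $n$, and let $F$ be the solution set in $C_0$. Each constraint involves at most four variables. For large $n$,
$$m\ge d\ge\gamma n/40000. \tag{6}$$

Let $\Omega$ be the unit sphere of $\mathbb R^4$. For $0<\sigma\le\frac12$ and $\xi\in\Omega^d$, the set $F$ contains the point $x(\xi)$ given by
$$y_e=\sigma\xi_e,\qquad u^j=\Phi(y^j),\qquad v^j=\Phi(u^j),\qquad w_j=\sigma^3,\qquad w_j'=2\sigma^6,$$
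with the remaining coordinates zero.

We next extend inequality (i) of Theorem 3.1 to all of $\mathbb R^d$. There is an absolute constant $\Lambda$ such that
$$\big|\,|z_1z_2z_3z_4|-1\,\big|\le\gamma+\Lambda\sum_{e=1}^4(z_e^2-1)^2\qquad(z\in\mathbb R^4). \tag{7}$$
Indeed, the left side is below $\gamma$ near the zeros of the sum, and its ratio to the sum is bounded away from those zeros. Define
$$P_j(z):=1-\gamma-\beta_jz^{S_j}+\Lambda\sum_{e\in S_j}(z_e^2-1)^2,\qquad P:=\frac1m\sum_jP_j.$$
If $\bar z\in\{\pm1\}^d$ is a sign vector of $z$, then (7) gives $P_j(z)\ge1-2\gamma-\beta_j\bar z^{S_j}$. Theorem 3.1 therefore yields
$$P\ge0\ \text{ on }\mathbb R^d,\qquad E(P)=-\gamma. \tag{8}$$

The following proposition turns $P$ into linear inequalities that are valid on all of $F$.

**Proposition 4.1** *There are absolute constants $\eta$ and $K$ with the following property. For $a\in\Omega^d$, $\sigma,t\in(0,\frac12]$ and each $j$, there is an affine function $L_j$ of $(u^j,v^j,w_j,w_j')$, with coefficients and constant term at most $K$ in absolute value, such that*

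*(i) $L_j(x)\ge\sigma^4t^4P_j\big((a_e^Ty_e/(\sigma t))_e\big)$ for all $x\in F$;*

*(ii) $L_j(x(\xi))=\sigma^4t^4P_j\big((a_e^T\xi_e/t)_e\big)+\theta$ for all $\xi\in\Omega^d$, where $\theta\in[0,K\sigma^5]$ depends only on $\sigma$.*

**Proof.** We drop the index $j$ from the variables. Put
$$R(y):=\sigma^4t^4P_j\big((a_e^Ty_e/(\sigma t))_e\big)+(\|y\|_2^2-4\sigma^2)^2.$$
Expanding gives $R=\sigma^4R_0+\sigma^2R_2(y)+R_4(y)$, where $R_i$ is a form of degree $i$ whose coefficients are bounded by an absolute constant. Hence
$$R_2(y)=\lambda^T\Phi(y),\qquad R_4(y)=\lambda'^{\,T}\Phi(\Phi(y)),$$
with $\lambda,\lambda'$ bounded by an absolute constant. Define
$$L^0:=\sigma^4R_0+\sigma^2\lambda^Tu+\lambda'^{\,T}v.$$

Consider a point of $F$, and let $Y:=\|y\|_\infty\le1$. By (3) and (5), we have $0\le w\le1$ and $w^2\le2w'$. By (4),
$$\|u-\Phi(y)\|_\infty\le\eta Y^3+w,\qquad\|u\|_\infty\le Y^2+w.$$
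Applying (4) to the second system in (5), we obtain
$$\begin{aligned}\|v-\Phi(\Phi(y))\|_\infty&\le\eta(Y^2+w)^3+w'+(Y^2+w)(\eta Y^3+w)\\&\le7(\eta Y^5+Y^2w+w').\end{aligned}$$
Consequently $|L^0-R(y)|\le K_0\Delta$, where
$$\Delta:=\eta(\sigma^2Y^3+Y^5)+(\sigma^2+Y^2)w+w'$$
and $K_0\ge1$ does not depend on $\eta$. Fix $\eta:=1/(6K_0)$.

If $Y\le4\sigma$, then $\Delta\le1088\eta\sigma^5+17\sigma^2w+w'$.

If $Y>4\sigma$, we use $Y^2w\le\eta Y^4+w^2/(4\eta)$ to get
$$\Delta\le3\eta Y^4+\sigma^2w+\left(1+\tfrac1{2\eta}\right)w'.$$
In this case we also have $3K_0\eta Y^4=Y^4/2\le(\|y\|_2^2-4\sigma^2)^2$.

In both cases, therefore,
$$|L^0-R(y)|\le(\|y\|_2^2-4\sigma^2)^2+K_1(\sigma^5+\sigma^2w+w').$$
The function $L_j:=L^0+K_1(\sigma^5+\sigma^2w+w')$ thus satisfies (i). At $x(\xi)$ we have $L^0=R(y)$ and $\|y\|_2^2=4\sigma^2$. This gives (ii) with $\theta=2K_1(\sigma^5+\sigma^6)$. □

**Theorem 4.1** *There are absolute constants $c,\epsilon_0>0$ and $n_0$ with the following property. Let $\mathcal G$ be mixed, let $n\ge n_0$, and let $F\subseteq\mathbb R^n$ be defined by (5). If $0<\epsilon\le\epsilon_0$ and some $\epsilon$-relaxation of $F$ has a description of type $(s,b,k)$, then*
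$$b+(k+1)\ln\frac{s+1}{\epsilon}\ \ge\ c\,n\ln\frac1\epsilon. \tag{9}$$
*In particular, every SDP description of such a relaxation has size at least $(1/\epsilon)^{cn/2}$.*

*Conversely, for $0<\epsilon\le\frac12$, every nonempty subset of $C_0$ has an $\epsilon$-relaxation with an LP description of size at most $(3/\epsilon)^n$.*

**Proof.** Let $C$ be the relaxation. Put $K_2:=40000K/\gamma$ and $K_3:=10^4K+1$, and define $\sigma,t,\delta$ by
$$\sigma^5=K_2\epsilon,\qquad t^4=(K+3)\sigma/\gamma,\qquad\delta=\sigma^5/K_3.$$
Thus $t$ is a constant multiple of $\epsilon^{1/20}$. We choose $\epsilon_0\le\frac12$ so small that, for $\epsilon\le\epsilon_0$,
$$\sigma,t\le\tfrac12,\qquad6\epsilon^2\le\delta\le1,\qquad4t^{\gamma/2}\le\epsilon^{\gamma/50}. \tag{10}$$

For $a\in\Omega^d$, let $\bar L_a:=\frac1m\sum_jL_j$. Proposition 4.1(i) and (8) show that $\bar L_a\ge0$ on $F$. Also $\bar L_a\le10^4K$ on $C_0$.

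The functions $L_j$ involve disjoint sets of variables, so each variable has a coefficient of absolute value at most $K/m$ in $\bar L_a$. By (6), a displacement of $\ell_1$-norm at most $\epsilon n$ changes $\bar L_a$ by at most $\sigma^5$. Hence
$$f_a:=(\bar L_a+\sigma^5)/K_3$$
takes values in $[0,1]$ on $C$. By Lemma 2.1 and (10), the kernel $M(a,\xi):=f_a(x(\xi))+\delta$ has a semidefinite factorization of order
$$N\le2^b\left((s+1)/\epsilon^2\right)^{k+1}. \tag{11}$$

This kernel is continuous in $\xi$ and has values in $(0,2]$. We apply Proposition 2.1 with the measures of Lemma 3.1(a) and $r=\gamma d$. On the support of $\mu_{a_e,z_e}$ we have $a_e^T\xi_e=tz_e$. So Proposition 4.1(ii) gives
$$K_3h_a(z)=\sigma^4t^4P(z)+\theta+2\sigma^5.$$
By (8), for every $a$,
$$K_3E(h_a)\le-\gamma\sigma^4t^4+(K+2)\sigma^5=-\sigma^5.$$
Thus $E(h_a)\le-\delta$ for every $a$, and Proposition 2.1 implies $\delta\le2N(4t^{\gamma/2})^d$. By (10),
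$$N\ge\epsilon^{2-\gamma d/50}.$$
Comparing this with (11), we get
$$\frac{\gamma d}{50}\ln\frac1\epsilon\le b+(k+1)\ln(s+1)+(2k+4)\ln\frac1\epsilon\le4\left(b+(k+1)\ln\frac{s+1}\epsilon\right).$$
In view of (6), this proves (9) with $c=\gamma^2/(8\cdot10^6)$. For $b=k=0$, it says that $s+1\ge\epsilon^{1-cn}$. This gives $s\ge\epsilon^{-cn/2}$ once $cn\ge4$.

For the converse, divide $C_0$ into $\lceil2/\epsilon\rceil^n$ equal cubes. Take the convex hull of the vertices of those cubes that meet the given set. There are at most $(3/\epsilon)^n$ such vertices, each within $\epsilon$ of the set in the maximum norm. One nonnegative weight per vertex gives the LP description. □

For fixed $k$ and large $n$, inequality (9) forces either size $(1/\epsilon)^{\Omega(n)}$ or $\Omega(n\ln(1/\epsilon))$ binary variables. This covers exponential cones, power cones, and exact convex envelopes of arbitrary functions of a bounded number of variables. Letting $\epsilon\to0$ gives a statement about exact descriptions.

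**Corollary 4.1** *For $F$ as in Theorem 4.1, every description of $\mathrm{c.hull}(F)$ of type $(s,b,k)$ has $k\ge cn-1$, whatever the values of $s$ and $b$.*

A single cone of dimension $n+1$ always suffices, namely the cone over the hull itself. So the corollary is sharp up to the constant.

We now return to quadratic constraints. For a set $\mathcal P_F$ of quadratic functions, write, as in [11, 20],
$$F(\epsilon):=\{x\in C_0:\ q(x)\le\epsilon\text{ for all }q\in\mathcal P_F\},\qquad F:=F(0).$$

**Corollary 4.2** *For every $n\ge n_0$, there is a set $\mathcal P_F$ of at most $n$ quadratic functions on $\mathbb R^n$, each with at most three variables and coefficients in $[-1,1]$, such that the following holds. For $0<\epsilon\le\epsilon_0/2$, every SDP description of a set $C$ with*
$$\mathrm{c.hull}(F)\subseteq C\subseteq\mathrm{c.hull}(F(\epsilon))$$
*has size at least $(2\epsilon)^{-cn/2}$.*

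**Proof.** Take $\varphi_1(\tau)=\varphi_2(\tau)=\tau^2$. The slack variables are then unnecessary. Replace $w_j$ and $w_j'$ by $0$ in (5), in $x(\xi)$ and in $L_j$. The proofs above remain valid, with $\theta=K_1\sigma^5$.

The constraints become $u^j=\Phi(y^j)$ and $v^j=\Phi(u^j)$. Write each equation as two inequalities to obtain $\mathcal P_F$. Given a point of $F(\epsilon)$, recompute every $u^j$ and $v^j$ from its $y$-coordinates. This produces a point of $F$ and changes each coordinate by at most $3\epsilon/2$. Thus $C$ is a $2\epsilon$-relaxation, and Theorem 4.1 applies. □

An iterate of either algorithm in [20] is described by the cube, at most one semidefinite block of order $n+1$, the linearization of $\mathcal P_F$, and at most $|D_1|(1+|D_2|)$ further inequalities. Here $D_1$ and $D_2$ are the direction sets. On the instance of Corollary 4.2, an iterate contained in $\mathrm{c.hull}(F(\epsilon))$ therefore requires
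$$|D_1|(1+|D_2|)\ge(2\epsilon)^{-cn/2}-4n-1.$$
This holds after any number of major iterations, even if the directions are chosen adaptively.

The same set can be defined with just one non-convex constraint. Its equations have the form $q_i(x)=0$ with $q_i$ convex and quadratic. They are equivalent to the convex inequalities $q_i(x)\le0$ together with the single inequality $\sum_iq_i(x)\ge0$.

## 5 Size analysis for convex and concave families

**Theorem 5.1** *Let $0<\epsilon\le1$.*

*(i) If all members of $\mathcal G$ are convex, every $\mathcal G$-system in $\mathbb R^n$ has an $\epsilon$-relaxation with an LP description of size $O(n^{3/2}\epsilon^{-1/2})$.*

*(ii) If all members of $\mathcal G$ are concave, then $\mathrm{c.hull}(F)$ has an LP description of size at most $6^n$ for every $\mathcal G$-system in $\mathbb R^n$.*

*(iii) Suppose $\mathcal G$ contains a concave function that is not affine. For all $n$ above an absolute threshold, some $\mathcal G$-system in $\mathbb R^n$ requires SDP size $2^{\Omega(n)}$ for its $\epsilon$-relaxations, whenever $\epsilon$ is below an absolute threshold.*

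**Proof.** (i) Here $F$ is compact and convex. Let $x_0$ be its centroid within its affine hull. The classical centroid inequality gives $-(F-x_0)\subseteq n(F-x_0)$.

Let $\pi_i:\mathbb R^n\to\mathbb R^2$ be the linear part of $(\ell_i,\ell_i')$, and put $Z_i:=\pi_i(F-x_0)$. Then $Z_i-Z_i\subseteq(n+1)Z_i$. Lemma 3.2 gives polygons $Q_i$, each with $O(\sqrt{n/\epsilon})$ inequalities, such that $Z_i\subseteq Q_i\subseteq(1+\epsilon/2)Z_i$. Define
$$C:=\{x\in C_0:\ \pi_i(x-x_0)\in Q_i\text{ for all }i\}.$$
This set contains $F$. If $x\in C$, then $x':=x_0+(x-x_0)/(1+\epsilon/2)$ lies in $C_0$ and satisfies $\pi_i(x'-x_0)\in Z_i$ for every $i$. Hence $x'\in F$, and $\|x-x'\|_\infty\le\epsilon$.

(ii) Suppose that distinct points $x,x'\in F$ have the same active constraints, including the bounds of the cube. For small $\rho>0$, the point $x+\rho(x-x')$ lies in $C_0$ and satisfies the inactive constraints. Each active constraint function is concave and vanishes at $x$ and $x'$, so it is nonpositive at this point. Thus $x$ is not an extreme point of $\mathrm{c.hull}(F)$.

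There are at most $2^n3^n$ active sets, and hence at most $6^n$ extreme points. Use one nonnegative weight for each.

(iii) A concave function $g$ that is not affine lies strictly above its chord on $(-1,1)$. The constraint that $g(\tau)$ be at most the chord therefore forces $\tau=\pm1$. For signs $\tau,\tau'$, the relation $u=\tau\tau'$ is expressed by the four linear inequalities
$$|\tau+\tau'|-1\le u\le1-|\tau-\tau'|.$$

Fix an absolute constant $p$ such that $t:=1/(2\sqrt p)$ satisfies $4t^{\gamma/2}\le\frac12$. Take the data of Theorem 3.1, and introduce $\xi_1,\ldots,\xi_d\in\{\pm1\}^p$. For each $j$, and each choice of one coordinate from every $\xi_e$ with $e\in S_j$, introduce three new variables that compute the product of the four coordinates. This uses $O(d)$ variables and constraints, so we can take $d=\Theta(n)$ and pad to dimension $n$.

With $\mathcal A$ as in Lemma 3.1(b) and $a\in\mathcal A^d$, the expression
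$$\bar L_a:=1-2\gamma-\frac1m\sum_j\beta_j\prod_{e\in S_j}a_e^T\xi_e$$
is affine in the product variables, with coefficients at most $1/m$ in absolute value. It takes values in $[0,2]$ on $F$. If $\epsilon n/m\le\gamma/2$, then $f_a:=(\bar L_a+\gamma/2)/3$ takes values in $[0,1]$ on any $\epsilon$-relaxation.

Apply Lemma 2.1 with $\delta=\gamma/6$ to an SDP description of size $s$. We obtain a factorization of $(\bar L_a+\gamma)/3$ of order $N\le36(s+1)/\gamma$. For this kernel, $E(h_a)=-\gamma/3$ for every $a$. Proposition 2.1 gives $N\ge2^d\gamma/6$, so $s\ge2^{\Omega(n)}$. □

Theorems 4.1 and 5.1 together establish the table in Section 1.

## 6 Conclusion

For constraints built from univariate $C^3$ functions, the worst-case size of a convex hull description is governed by the signs of the second derivatives. Once both signs occur, $n$ sparse constraints can be as expensive to convexify as an arbitrary subset of the cube, up to a constant factor in the exponent. Auxiliary variables, semidefinite blocks and further major iterations do not change this.

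Our constant $c$ is very small, and we do not know the best constant or whether it differs between LP and SDP descriptions. The lower bounds concern relaxations that are accurate for all linear objectives at once, which is the goal set in [11, 20]. They do not restrict methods that build a new relaxation for each objective.
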